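# How fast does "long enough" grow? Scaling laws for the minimum forecast horizon of energy storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling-horizon schedule for an energy storage system is optimal if each planning horizon is at least as long as the minimum forecast horizon. This horizon can be computed for a given price series, but no formula describes its size. We determine how it grows with the capacity $S$ when prices are drawn from a positive, weakly dependent process with a daily cycle. Without leakage or discounting, the look-ahead needed to certify all decisions made so far has a universal limit law, which we compute. Its mean is asymptotic to
$$\left(\frac13+\frac{2\zeta(3)}{\pi^2}\right)\frac{S^2}{\sigma^2},$$
where $\sigma^2$ is the variance per period of the net charge under a break-even threshold rule. Prices, efficiencies and power limits enter only through this number. Leakage or discounting at a rate of order $S^{-3}$ already changes the limit. For rates $S^{-3}\ll\varepsilon\ll S^{-1}$, the look-ahead is asymptotically deterministic and proportional to $\sqrt{S/\varepsilon}$. The minimum forecast horizon of a single day is typically at most of order $S$. For independent prices it has a heavy tail, and its mean is an explicit multiple of $S\ln S$.

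## 1. Introduction

Energy storage systems are being built with durations that range from hours to months. They are usually scheduled on a rolling horizon, so the operator must decide how far ahead to forecast prices. A larger system needs a longer forecast, but it is not clear whether doubling the duration doubles this requirement.

Prat et al. [1] provide a way to measure the requirement. They solve the scheduling problem twice, ending at the lowest and at the highest reachable level, and check whether the two solutions agree at the end of the decision horizon. The shortest planning horizon that passes this test is the *minimum forecast horizon*. They also give a lower bound on it, which is at most linear in the capacity when there is no leakage. On Danish prices, the actual horizons are well above this bound and vary strongly from day to day. None of the four price statistics they examine explains this variation, and reshuffling the same prices changes the result. These observations raise a question: what is the minimum forecast horizon of a *random* price sequence, and which feature of the prices determines it?

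Other studies also treat the horizon one instance at a time. Cruise et al. [2] detect forecast horizons by following the trajectory generated by a trial multiplier until it violates a capacity constraint. Hashmi et al. [3] and Ofoe et al. [4] measure horizons on market data, and de Miguel Rodriguez et al. [5] do so on synthetic data. To our knowledge, no distribution or sharp growth rate has been derived.

Several of our tools have precedents. Computing a storage value function by merging sorted slopes is a known technique [6, 7], and our exit-time formula combines it with the trial trajectories of [2]. Quadratic time scales arise for a similar reason in median selection with limited memory [8] and in piecewise linear approximation of random walks [9]. Our limit is related to the Brownian taut string, whose energy, renewal structure and slope are studied in [10, 11, 12]. We do not use the results of these three papers.

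The main contribution of this paper is a limit theorem for the look-ahead required by a rolling-horizon schedule, together with the exact limit law in the absence of leakage. The theorem allows dependent prices, daily patterns, conversion losses and unequal power limits. It also describes the effect of small leakage and discounting, the latter of which is left open in [1]. For independent prices, we further obtain the tail and the mean of the daily horizons studied in [1].

Section 2 presents the model and Sect. 3 states the results. Section 4 evaluates them for simple price models, Sect. 5 discusses their use, and Sect. 6 concludes. The proofs are in the appendices.

## 2. Problem set-up and definitions

### 2.1 Storage model

We use the price-taker model of [1], with state of energy $s_t\in[0,S]$, efficiencies $\eta^{\rm C},\eta^{\rm D}\in(0,1]$, round-trip efficiency $\eta=\eta^{\rm C}\eta^{\rm D}$ and leakage factor $\rho\in(0,1]$. The power limits allow the storage to gain at most $a=\Delta t\,\eta^{\rm C}\overline P^{\rm C}>0$ and to release at most $b=\Delta t\,\overline P^{\rm D}/\eta^{\rm D}>0$ in one period. Simultaneous charge and discharge are excluded, so a net charge $x\in[-b,a]$ at price $C_t$ costs
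$$c_t(x)=C_tx/\eta^{\rm C}\quad(x\ge0),\qquad c_t(x)=\eta^{\rm D}C_tx\quad(x\le0).$$
Prices are positive, so $c_t$ is convex. We call $\eta^{\rm D}C_t$ and $C_t/\eta^{\rm C}$ the *slopes* of period $t$. They count as a single slope when $\eta=1$.

We add a discount factor $\beta\in(0,1]$, which equals one in [1]. For a reachable final level $y$, problem $\mathbf F(T,y)$ is
$$\min\sum_{t=1}^T\beta^tc_t(x_t)\quad\text{s.t.}\quad s_t=\rho s_{t-1}+x_t\in[0,S],\quad x_t\in[-b,a],\quad s_0=S^{\rm init},\quad s_T=y.$$
Leakage and discounting are summarized by $\varepsilon=-\ln(\rho\beta)\ge0$. We say that there are *no ties* if slopes of different periods, each multiplied by $e^{-\varepsilon t}$ for its period $t$, are distinct.

### 2.2 Daily and cumulative look-ahead

**Definition 1 (Minimum forecast horizon).** A horizon $T\ge h$ is *long enough* for the first $h$ periods if one schedule over these periods extends to an optimal solution of $\mathbf F(T,y)$ for every reachable $y$. The smallest such $T$ is denoted by $T^*(h)$.

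When there are no ties, Appendix A shows that this is exactly the test of [1] and that the schedule is unique. We denote its last level by $s_h^*$.

The decision horizon has a fixed length $H$, which we call a day. On day $k$, a rolling-horizon procedure restarts from the level committed on the previous day. Let $T_k$ be the period in which the minimum forecast horizon of this restarted problem ends.

**Definition 2 (Look-ahead).** The *daily look-ahead* is $D_k=T_k-kH$. The *cumulative look-ahead* is $L_k=T^*(kH)-kH$.

The experiments of [1] report $H+D_k$. The quantity $L_k$ measures how far beyond day $k$ prices must be known to certify every decision made so far.

### 2.3 Price model

For a threshold $\theta>0$, consider the rule that charges fully when stored energy costs at most $\theta$ and discharges fully when it earns more than $\theta$. Its net charge and mean net charge are
$$\xi_t(\theta)=a\mathbf 1\{C_t/\eta^{\rm C}\le\theta\}-b\mathbf 1\{\eta^{\rm D}C_t>\theta\},\qquad m(\theta)=\frac1H\sum_{t=1}^H\mathbb E\,\xi_t(\theta).$$
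Both are nondecreasing in $\theta$. We assume the following.

* **(A1)** The law of $(C_t)_{t\in\mathbb Z}$ is invariant under a shift by $H$. The variables $C_t$ and $C_t/C_{t'}$, for $t\ne t'$, have no atoms.
* **(A2)** The strong mixing coefficients satisfy $\alpha(j)=O(j^{-p})$ for some $p>1$. Here $\alpha(j)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $t$, all events $A$ determined by prices up to $t$, and all events $A'$ determined by prices from $t+j$ on.
* **(A3)** The function $m$ is differentiable at a zero $\theta_0$, and
$$\kappa=\theta_0m'(\theta_0)>0,\qquad \sigma^2=\lim_{j\to\infty}\frac1j\operatorname{Var}\sum_{t=1}^j\xi_t(\theta_0)>0. \tag{1}$$

By (A1), there are almost surely no ties, and $m$ moves continuously from $-b$ to $a$. We call $\theta_0$ the *break-even threshold*. The limit in (1) exists by (A1) and (A2).

The randomness only describes how an instance is drawn. As in [1], horizons are evaluated on the realized prices.

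## 3. Growth of forecast horizons

### 3.1 The minimum forecast horizon as an exit time

Let $V_h(y)$ be $\beta^{-h}$ times the optimal value of $\mathbf F(h,y)$. It is convex and piecewise linear. An interior point $y$ of its domain is *regular* if $V_h'(y)$ exists. The *free path* from level $y$ with threshold $\theta$ is
$$y_h=y,\qquad y_t=\rho y_{t-1}+\xi_t\big(\theta e^{\varepsilon(t-h)}\big)\quad(t>h). \tag{2}$$
The next result is deterministic and is proved in Appendix A.

**Theorem 1.** *Suppose that there are no ties and $h\ge1$. From each regular point $y$, start the free path with threshold $V_h'(y)$. Then*
$$T^*(h)=\sup_y\ \inf\{t>h:\ y_t\notin(0,S)\}. \tag{3}$$
*If this is finite, then $s_h^*\ge y$ for each path that exits at the bottom, and $s_h^*\le y$ for each path that exits at the top. Moreover, if $T^*(kH)$ is finite, then*
$$T^*(kH)=\max\{T_1,\dots,T_k\}. \tag{4}$$

By (4), $kH+L_k$ is the most distant period that the rolling-horizon procedure has needed by day $k$.

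### 3.2 A square law and a square-root law

The longest-lived paths in (3) have thresholds close to $\theta_0$, and so have almost no drift. Leakage and discounting raise their thresholds over time, which bends them upward. This suggests the following limit.

Let $B$ be a standard Brownian motion indexed by $\mathbb R$. For $w\ge0$ and $u\in\mathbb R$, put $X^u(r)=B(r)+ur+wr^2/2$. Let $Z^u$ be the reflection of $X^u$ in $[0,1]$, started in the infinite past, as constructed in Appendix B. Define
$$\Lambda_w=\sup_{u\in\mathbb R}\ \inf\{r\ge0:\ Z^u(0)+X^u(r)\notin(0,1)\}. \tag{5}$$

In all limits below, $S\to\infty$ while $a$, $b$, $H$, the efficiencies and the price law are fixed. The parameters $\rho$, $\beta$, $S^{\rm init}$ and $k$ may depend on $S$.

**Theorem 2.** *Assume (A1)–(A3).*

1. *If $\kappa\varepsilon S^3/\sigma^4\to w\in[0,\infty)$ and $k/S^2\to\infty$, then $\sigma^2L_k/S^2$ converges in distribution to $\Lambda_w$, and its mean converges to $\mathbb E\Lambda_w<\infty$.*
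2. *If $\varepsilon S^3\to\infty$, $\varepsilon S\to0$ and $k\sqrt{\varepsilon/S}\to\infty$, then*
$$\mathbb E\left|\frac{L_k}{\sqrt{2S/(\kappa\varepsilon)}}-1\right|\to0. \tag{6}$$

The conditions on $k$ say that the system has operated long enough to forget its initial level. The proof is in Appendix B.

### 3.3 The exact limit law

Although (5) is a supremum over a continuum of dependent exit times, its law can be computed when $w=0$. For $\lambda\ge0$, let $\gamma=\sqrt{u^2+2\lambda}$ and
$$\psi_u(\lambda)=u+\gamma\,\frac{\cosh\gamma-e^u}{\sinh\gamma}.$$
Primes on $\psi_u$ denote derivatives in $\lambda$, and removable singularities are filled in by continuity.

**Theorem 3.** *For every $\lambda>0$,*
$$\mathbb E\big[1-e^{-\lambda\Lambda_0}\big]=\frac1\lambda\int_{\mathbb R}\frac{u}{e^{2u}-1}\,\psi_u(\lambda)\big(\psi_u'(0)-\psi_u'(\lambda)\big)\,du. \tag{7}$$
*In particular,*
$$\mathbb E\Lambda_0=\frac13+\frac{2\zeta(3)}{\pi^2}=0.5769\ldots \tag{8}$$

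The proof is in Appendix C. Together, Theorems 2 and 3 give $\mathbb EL_k\sim0.5769\ldots\times S^2/\sigma^2$ when $\varepsilon S^3\to0$ and $k/S^2\to\infty$. For comparison, the lower bound of [1] for $\rho=1$ requires a look-ahead of at most $\lceil S/(a+b)\rceil$.

### 3.4 The minimum forecast horizon of a single day

Most days have no slope very close to $\theta_0$, and their decisions are settled quickly. The square law is caused by the few days that have one.

**Theorem 4.** *Assume (A1)–(A3), $\varepsilon=0$ and $k/S^2\to\infty$.*

1. *The ratio $D_k/S$ is bounded in probability.*
2. *Suppose also that prices are independent and identically distributed with a continuous density. Let $f^{\rm C}$ and $f^{\rm D}$ be the densities of $C_1/\eta^{\rm C}$ and $\eta^{\rm D}C_1$ at $\theta_0$, and put*
$$\chi=\frac1{a+b}\ \text{ if }\eta=1,\qquad \chi=\frac{f^{\rm C}+f^{\rm D}}{af^{\rm C}+bf^{\rm D}}\ \text{ if }\eta<1.$$
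*Then, for integers $j$ with $j/S\to\infty$ and $j/S^2\to0$,*
$$\mathbb P(D_k>j)\sim\frac{\chi HS}{j},\qquad\text{and}\qquad \mathbb ED_k\sim\chi HS\ln S. \tag{9}$$

The proof is in Appendix D. For $a=b$, we have $\chi=1/(2a)$ without losses and $\chi=1/a$ with losses. Any fixed loss, however small, therefore doubles the leading term of $\mathbb ED_k$, whatever the price distribution.

## 4. Application

### 4.1 Influence of duration and efficiency

Consider independent, identically distributed prices. Let $q^{\rm C}$ and $q^{\rm D}$ be the probabilities that the break-even rule charges and discharges. Since $aq^{\rm C}=bq^{\rm D}$,
$$\sigma^2=a^2q^{\rm C}+b^2q^{\rm D}=ab\,(q^{\rm C}+q^{\rm D}).$$
With durations $S/a$ and $S/b$ measured in periods, the square law becomes
$$\mathbb EL_k\sim\mathbb E\Lambda_0\times\frac{\text{duration of charge}\times\text{duration of discharge}}{\text{fraction of periods in which the rule is active}}. \tag{10}$$

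If $a=b$ and log-prices are normal with standard deviation $\varsigma$, the denominator is $2\Phi(\ln\eta/(2\varsigma))$, where $\Phi$ is the standard normal distribution function. A lower efficiency lengthens the horizon, and a larger relative spread shortens it. Both directions agree with the observations in [1].

### 4.2 Influence of persistence and leakage

When $\eta=1$ and $\varepsilon=0$, the construction in Appendix A uses only the order of the prices. The horizon is then unchanged by any increasing transformation of the prices, even one that greatly changes their spread.

Dependence over time has a large effect. Take $a=b$ and $\eta=1$, and let log-prices be a stationary Gaussian first-order autoregression with coefficient $\varphi\in[0,1)$. The arcsine formula for the correlation of Gaussian signs gives
$$\sigma^2=a^2\Big(1+\frac4\pi\sum_{j\ge1}\arcsin\varphi^j\Big),\qquad \kappa=\frac{2a}{\varsigma\sqrt{2\pi}}.$$

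Table 1 evaluates the leading term for a duration of 50 periods. These are values of the asymptotic formula, not simulation results.

**Table 1.** Leading term of $\mathbb EL_k$ for $S=50a=50b$, $\varsigma=0.5$ and $\varepsilon=0$.

| $\varphi$ | $\eta$ | $\sigma^2/a^2$ | Look-ahead (periods) |
|---|---|---|---|
| 0 | 1 | 1 | 1440 |
| 0 | 0.81 | 0.83 | 1730 |
| 0 | 0.36 | 0.31 | 4700 |
| 0.9 | 1 | 13.3 | 109 |

Persistence shortens the horizon because long spells of high or low prices drive the storage to its limits. For the prices in the last row, $w=1$ corresponds to $\varepsilon\approx9\times10^{-4}$. A leakage of 0.1% per period is thus already on the scale at which the limit law changes.

## 5. Practical use of the results

### 5.1 Scope

The results concern one price-taking system with positive prices. They are asymptotic, and we do not provide convergence rates. Price trends, long memory and rates $\varepsilon$ of order $1/S$ or larger are not covered. The horizons certify exact optimality, and a much shorter horizon may earn almost the same profit.

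### 5.2 Choice of a planning horizon

The relevant statistics can be estimated without solving a scheduling problem. One finds the threshold at which the rule of Sect. 2.3 balances on historical prices. The long-run variance of its net charge estimates $\sigma^2$, and the sensitivity of its mean to the logarithm of the threshold estimates $\kappa$.

Prat et al. [1] suggest choosing a high percentile of the observed daily horizons, or their maximum. Without leakage or discounting, these choices have different orders of magnitude. Any fixed percentile grows at most linearly in $S$, by Theorem 4. The maximum over a long record is at least $L_k$, by (4), and so grows at least quadratically.

## 6. Conclusion

Without leakage or discounting, the look-ahead needed to certify a rolling-horizon schedule grows as the square of the capacity. Its limit law is universal, and one variance sets its scale. Small leakage or discounting leads, through a one-parameter family of limits, to a square-root law. Individual days usually need much less look-ahead, but for independent prices their requirements have a heavy tail.

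Natural next steps are to obtain error bounds for moderate durations, to compute the law of $\Lambda_w$ for $w>0$, and to treat prices with long memory.

## Appendix A. Proof of Theorem 1

For $y\in[0,S]$,
$$V_t(y)=\min\{V_{t-1}(s)/\beta+c_t(x):\ \rho s+x=y,\ -b\le x\le a\}.$$
The linear segments of $V_t$ are therefore obtained from those of $V_{t-1}$ as follows.

1. Multiply the old lengths by $\rho$ and the old slopes by $e^\varepsilon$.
2. Add a segment of length $b$ and slope $\eta^{\rm D}C_t$, and one of length $a$ and slope $C_t/\eta^{\rm C}$.
3. Arrange all segments by increasing slope, starting at $\rho\min(\operatorname{dom}V_{t-1})-b$.
4. Discard whatever lies outside $[0,S]$.

The cheapest way to reach $y$ uses exactly the parts of the segments to its left. No old slope equals a new one, so the minimizing $s$ is unique. Denote it by $G_t(y)$. On the whole interval of step 3, $G_t$ is continuous, with slope $1/\rho$ on old segments and slope zero on new ones.

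Hence $\mathbf F(T,y)$ has a unique solution, and its level at $h$ is $G_{h+1}\circ\dots\circ G_T(y)$. This level determines the schedule up to $h$. Thus $T$ is long enough if and only if this composition is constant. The composition is nondecreasing, so it is constant if and only if its values at the two extreme reachable levels agree, which is the test of [1]. It is also constant if and only if $V_T$ contains no segment of positive length created in periods $1,\dots,h$.

Steps 1–3 move a regular point $y$ with slope $\theta$ to $\rho y+\xi_t(e^\varepsilon\theta)$, and $G_t$ moves it back. Regular points of $V_h$ therefore follow (2) until they leave $(0,S)$. A segment of $V_h$ retains positive length at $T$ exactly when one of its regular points has not left by then. This proves (3).

Suppose that a path exits with $y_t\le0$. Every optimal solution with $T\ge t$ has $s_t\ge y_t$, and applying $G_t,\dots,G_{h+1}$ gives $s_h\ge y$. Exit at the top is symmetric.

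Finally, a horizon that is long enough remains so when extended, with the same committed schedule. Also $T^*(kH)\ge T^*((k-1)H)$. For $T\ge\max\{kH,T^*((k-1)H)\}$, all solutions of the problems $\mathbf F(T,y)$ pass through $s^*_{(k-1)H}$. The problem restarted from this level thus has the same reachable final levels, and its solutions are the tails of the original ones. Such a $T$ is long enough for the first $kH$ periods if and only if $T\ge T_k$, and the committed levels agree. Therefore $T^*(kH)=\max\{T^*((k-1)H),T_k\}$, and (4) follows by induction. ∎

## Appendix B. Proof of Theorem 2

We use three standard results.

* A bounded, centered, stationary sequence with summable strong mixing coefficients satisfies the functional central limit theorem [13].
* Variables bounded by one and separated by $j$ periods have covariance at most $4\alpha(j)$ in absolute value.
* Reflection in $[0,1]$ is Lipschitz in the uniform norm, and monotone in the initial value and in the increments of the driving path [14].

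Both parts of the theorem are proved together. Put $h=kH$. In part 1, let $n=S^2/\sigma^2$ and $v=1$. In part 2, let $n=\sqrt{S/(\kappa\varepsilon)}$, $v=0$ and $w=1$. In both cases,
$$\frac{\sigma^2n}{S^2}\to v,\qquad\frac{\kappa\varepsilon n^2}{S}\to w,\qquad\frac Sn\to0,\qquad\varepsilon n\to0,\qquad\frac hn\to\infty .$$
For a path in $[0,S]$, the leakage over $O(n)$ periods is $O(\varepsilon nS)=o(S)$.

Parametrize the thresholds by
$$\theta_t^u=\theta_0\exp\Big(\frac{uS}{\kappa n}+\varepsilon(t-h)\Big),\qquad u\in\mathbb R,$$
and time by $r=(t-h)/n$. Let $X_S^u$ be the linearly interpolated path with $X_S^u(0)=0$ and increment $\xi_t(\theta_t^u)/S$ in period $t$. Define $B_S$ in the same way from $\xi_t(\theta_0)$. In this appendix, $X^u(r)=\sqrt v\,B(r)+ur+wr^2/2$.

**Lemma 1.** *The process $B_S$ converges in law to $\sqrt v\,B$, locally uniformly. Moreover, $X_S^u(r)-B_S(r)\to ur+wr^2/2$ in probability, locally uniformly in $(u,r)$.*

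*Proof.* The first claim is the functional central limit theorem for the daily sums of $\xi_t(\theta_0)$.

Fix $u$. Uniformly for bounded $r$, we have $\kappa\ln(\theta_t^u/\theta_0)=(S/n)(u+wr+o(1))$. Let $d_t=(\xi_t(\theta_t^u)-\xi_t(\theta_0))^+$. By monotonicity, the sum of $\mathbb Ed_t$ over a day lies between the values of $Hm(\cdot)^+$ at the first and last thresholds of that day. It therefore equals $(HS/n)\big((u+wr)^++o(1)\big)$.

In particular $\mathbb Ed_t=O(S/n)$. Thus $\operatorname{Var}d_t=O(S/n)$, and $|\operatorname{Cov}(d_t,d_{t+j})|=O(\min\{\alpha(j),S/n\})$ for $j\ge1$. A sum over $O(n)$ periods has variance $o(n)=o(S^2)$. The rescaled sums of $d_t$ hence converge in probability to $\int_0^r(u+wr')^+dr'$.

On each of $r\ge0$ and $r\le0$, these sums are monotone in $u$ and in $r$. Their limit is continuous, so the convergence is locally uniform. The negative parts are treated in the same way. ∎

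By Skorokhod's representation theorem, along any sequence $S\to\infty$ we may assume that
$$X_S^u(r)\to X^u(r)\quad\text{almost surely, locally uniformly in }(u,r). \tag{B.1}$$
We will use the following consequence. If $X_S^{u_S}(r)$ stays bounded for some fixed $r>0$, then $u_S$ stays bounded. Indeed, $X_S^u(r)$ is nondecreasing in $u$, and $X^u(r)\to\pm\infty$ as $u\to\pm\infty$.

Call a block of consecutive periods *open* if some free path, with any starting level and threshold, stays in $[0,S]$ throughout the block. This event depends only on the prices in the block.

**Lemma 2.** *There is a constant $K$ with the following property. If $\ell$ is the least multiple of $H$ with $\ell\ge Kn$, then for large $S$ a block of $\ell/H$ days is open with probability at most $1/2$. Moreover, the variables $L_k/n$ are uniformly integrable for large $S$.*

*Proof.* By stationarity, consider the block that follows $h$. If it is open and $S$ is large, then $|X_S^{u_S}|\le2$ on $[0,K]$ for some $u_S$. If this occurs infinitely often, (B.1) gives a $u$ with $|X^u|\le2$ on $[0,K]$. Then $|X^0(K)-2X^0(K/2)|\le6$, since this combination does not depend on $u$. It is Gaussian with mean $wK^2/4$ and variance $vK$. For large $K$, the last event has probability less than $1/2$, and the first claim follows from the reverse Fatou lemma.

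Let $i,j\ge1$ be integers. If $L_k>2ij\ell$, Theorem 1 shows that the $i$ blocks of length $\ell$ following $h,h+2j\ell,\dots,h+2(i-1)j\ell$ are all open. They are separated by at least $j\ell$ periods. The probability $P_i$ that they are all open satisfies $P_i\le P_{i-1}/2+\alpha(j\ell)$, so
$$\mathbb P(L_k>2ij\ell)\le2^{-i}+2\alpha(j).$$
Taking $i=\lceil2\log_2j\rceil$ for $j\ge2$ gives $\mathbb P(L_k>xn)=O(x^{-p'})$ for some $p'>1$, uniformly in large $S$. ∎

We next construct $Z^u$. Consider two reflected paths on an interval where one is strictly below the other. The lower path does not touch $1$, and the upper path does not touch $0$. This gives the following property.

* **(R)** On such an interval, the increments of the lower path are at least those of its driver. The increments of the upper path are at most those of its driver.

By (R), all reflections of one driver have merged once the driver has made an increment of absolute value greater than one. Almost surely, every $X^u$ is unbounded on $(-\infty,0]$. Reflections started sufficiently far in the past therefore agree on any given bounded interval, and this defines $Z^u$.

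The function $Z^u(r)$ is nondecreasing in $u$. It is continuous in $(u,r)$, because a merging increment persists under small changes of $u$ and reflection is Lipschitz.

Let $z_t^u$ be the largest minimizer of $V_t(y)-\theta_t^uy$. The construction in Appendix A gives
$$z_t^u=\min\big\{S,\max\{0,\ \rho z_{t-1}^u+\xi_t(\theta_t^u)\}\big\}.$$
A regular point $y$ of $V_h$ lies below $z_h^u$ if $V_h'(y)\le\theta_h^u$, and above it otherwise.

**Lemma 3.** *Under (B.1), almost surely, $z^u_{h+\lfloor rn\rfloor}/S\to Z^u(r)$ for every $u$, locally uniformly in $r$.*

*Proof.* The path $z^u/S$ is the reflection of a driver that differs from $X_S^u$ only by leakage, hence by $o(1)$ on bounded intervals. Given a bounded interval, choose an earlier time followed by a merging increment of $X^u$ that ends before the interval begins. For large $S$, this time corresponds to a positive period, since $h/n\to\infty$.

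By the Lipschitz property, $z^u/S$ is within $o(1)$ of the reflection of $X^u$ started from the same value at that time. This reflection equals $Z^u$ on the given interval. ∎

Put $Y^u(r)=Z^u(0)+X^u(r)$. Let $\tau(u)$ and $\bar\tau(u)$ be its exit times from $(0,1)$ and $[0,1]$, for $r\ge0$. Let $\Lambda$ and $\bar\Lambda$ be their suprema over $u$. The Gaussian bound in Lemma 2 shows that both are almost surely finite.

**Lemma 4.** *Almost surely, $\Lambda=\bar\Lambda$. If $v=0$, both equal $\sqrt2$.*

*Proof.* If $v=0$, then $Z^u(0)=\min\{1,(u^+)^2/2\}$. For $0\le u\le\sqrt2$, we have $Y^u(r)=(u+r)^2/2$. For all other $u$, the path leaves $[0,1]$ immediately. Both suprema equal $\sqrt2$.

Let $v=1$. If $Z^u(0)\in\{0,1\}$, then $X^u$ has a one-sided local extremum at time zero. For fixed $u$, this has probability zero. Applying this to integer $u$ and using monotonicity, almost surely $Z^u(0)\in(0,1)$ for all $u$. Also, $Y^u(r)$ is strictly increasing in $u$ when $r>0$.

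Let $U$ be the set of $u$ for which $Y^u$ stays in $[0,1]$ on $[0,\Lambda]$. If $u\in U$, its path touches both boundaries by time $\Lambda$. Otherwise a small change of $u$ would keep it strictly inside on $[0,\Lambda]$, contradicting the definition of $\Lambda$. By strict monotonicity, $U$ has at most one element.

This path cannot have touched both boundaries by a time $r<\Lambda$, since monotonicity would then give $\tau(u')\le r$ for every $u'$. It is therefore on the boundary at time $\Lambda$.

The event $\{\Lambda>r\}$ is the union of the events $\{\tau(u)>r\}$ over rational $u$. Thus $\Lambda$ is a stopping time, and $U$ is determined at that time. By the strong Markov property, the path indexed by $U$, if there is one, leaves $[0,1]$ immediately after $\Lambda$. Hence $\bar\Lambda\le\Lambda$. The reverse inequality is clear. ∎

We now compare $L_k/n$ with these two variables under (B.1).

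*Lower bound.* Suppose that $\tau(u)>r$. There are $\delta>0$ and $u'>u$ such that $Z^u$ and $Z^{u'}$ stay in $(0,1)$ on $[-\delta,r]$. By Lemma 3, for large $S$ neither $z^u$ nor $z^{u'}$ touches a boundary in this window. Consequently,
$$z_h^{u'}-z_h^u\ge S(u'-u)\delta-o(S)>0.$$
A regular point between these two levels has slope in $(\theta_h^u,\theta_h^{u'}]$. Its free path lies between $z^u$ and $z^{u'}$ up to $h+\lfloor rn\rfloor$. Theorem 1 gives $L_k\ge rn$, and so $\liminf L_k/n\ge\Lambda$.

*Upper bound.* Suppose that $L_k>rn$ along a subsequence, with $r>0$. Some regular point $y_S$, with slope $\theta_h^{u_S}$, has a free path that stays inside up to $h+\lfloor rn\rfloor$. The $u_S$ are bounded, so we may assume $u_S\to u$.

For $u'<u<u''$, eventually $z_h^{u'}\le y_S\le z_h^{u''}$. By Lemma 3 and continuity, $y_S/S\to Z^u(0)$. Hence $Y^u$ stays in $[0,1]$ on $[0,r]$, and $\limsup L_k/n\le\bar\Lambda$.

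Lemma 4 now gives $L_k/n\to\Lambda$. The statements about means follow from Lemma 2. ∎

## Appendix C. Proof of Theorem 3

We use the notation of Appendix B with $v=1$ and $w=0$. The family $(Z^u(0))_u$ is independent of the future of $B$, and $Z^u(0)$ has the stationary density
$$\pi_u(y)=\frac{2ue^{2uy}}{e^{2u}-1},\qquad 0<y<1.$$
For Brownian motion with drift $u$ started at $y$, the exit time $\tau$ from $(0,1)$ satisfies [15]
$$g_u(y):=\mathbb E_y[e^{-\lambda\tau};\text{ exit at }0]=e^{-uy}\frac{\sinh\gamma(1-y)}{\sinh\gamma},$$
$$\phi_u(y):=\mathbb E_y[1-e^{-\lambda\tau}]=1-g_u(y)-e^{u(1-y)}\frac{\sinh\gamma y}{\sinh\gamma},$$
$$\mu_u(y):=\mathbb E_y\tau=\frac1u\Big(\frac{1-e^{-2uy}}{1-e^{-2u}}-y\Big).$$
Differentiation gives $\partial_y\phi_u(0)=\psi_u(\lambda)$ and $\partial_y\mu_u(0)=\psi_u'(0)=1+\coth u-1/u$.

**Step 1: reduction to two nearby paths.** For $r>0$, the set $I_r=\{u:\tau(u)>r\}$ is a bounded open interval, by monotonicity and continuity. It is nonempty exactly when $\Lambda_0>r$. The quantity
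$$\delta^{-1}\operatorname{Leb}\{u\in[-K,K]:u\notin I_r,\ u+\delta\in I_r\}$$
is at most one. As $\delta\downarrow0$, it tends to the indicator that $I_r$ is nonempty with left endpoint in $(-K,K]$. We multiply by $\lambda e^{-\lambda r}$, integrate over $r$ and take expectations. This gives
$$\mathbb E[1-e^{-\lambda\Lambda_0}]=\lim_{K\to\infty}\lim_{\delta\downarrow0}\int_{-K}^K\frac1\delta\,\mathbb E\big(e^{-\lambda\tau(u)}-e^{-\lambda\tau(u+\delta)}\big)^+du. \tag{C.1}$$

**Step 2: the limit of the integrand.** Put $\tau=\tau(u)$ and $d=Z^{u+\delta}(0)-Z^u(0)$. Let $R$ be the time elapsed at time zero since $Z^u$ last equalled $1$. Both reflected paths equalled $1$ then, so (R) gives $0\le d\le\delta R$.

The path $Z^u$ visits $1$ during any unit interval on which $X^u$ rises by more than one. Thus $R$ and $\tau$ have exponential tails, uniformly for $|u|\le K$.

The event $A_\delta=\{\tau(u+\delta)>\tau\}$ is determined at time $\tau$. On this event, $Y^u$ exits at $0$ and $Y^{u+\delta}(\tau)=d+\delta\tau$. As $\delta\downarrow0$, its indicator tends almost surely to that of exit at $0$. By the strong Markov property, the integrand in (C.1) equals
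$$\delta^{-1}\mathbb E\big[e^{-\lambda\tau}\phi_{u+\delta}(d+\delta\tau);A_\delta\big]=\psi_u(\lambda)\,\mathbb E\big[(d/\delta+\tau)e^{-\lambda\tau};\text{ exit at }0\big]+o(1).$$
Here we used $\phi_{u+\delta}(0)=0$ and $d/\delta\le R$. These also show that the integrand is uniformly bounded for $|u|\le K$.

Condition on the past. The term containing $\tau$ has expectation $-\int_0^1\pi_u\,\partial_\lambda g_u\,dy$. For the other term, $\mathbb Ed^2=O(\delta^2)$ gives
$$\mathbb E\big[d\,g_u(Z^u(0))\big]=\int_0^1g_u(y)\big[\mathbb P(Z^{u+\delta}(0)>y)-\mathbb P(Z^u(0)>y)\big]dy+O(\delta^2).$$
Direct differentiation shows that $\partial_u\mathbb P(Z^u(0)>y)=\pi_u(y)\mu_u(y)$. Therefore
$$\mathbb E[1-e^{-\lambda\Lambda_0}]=\int_{\mathbb R}\psi_u(\lambda)M_u(\lambda)\,du,\qquad M_u(\lambda)=\int_0^1\pi_u\,(\mu_ug_u-\partial_\lambda g_u)\,dy. \tag{C.2}$$

**Step 3: evaluation of $M_u$.** We drop the subscript $u$ and use primes on $g$ and $\mu$ for derivatives in $y$. We have $(\pi g')'=2\lambda\pi g$ and $(\pi\mu')'=-2\pi$. The boundary values are $g(0)=1$ and $g(1)=\mu(0)=\mu(1)=0$. Integration by parts gives
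$$\lambda\int\pi g=\tfrac12[\pi g']_0^1=\tfrac12\pi(0)\psi(\lambda),\qquad \lambda\int\pi\mu g=\tfrac12\pi(0)\mu'(0)-\int\pi g.$$
Differentiating the first identity in $\lambda$ and combining it with the second yields
$$\lambda M(\lambda)=\tfrac12\pi(0)\big(\psi'(0)-\psi'(\lambda)\big).$$
Together with (C.2), this proves (7).

**Step 4: the mean.** By their probabilistic expressions, $\psi_u(\lambda)/\lambda$ and $M_u(\lambda)$ are nonnegative and increase as $\lambda\downarrow0$. Monotone convergence gives
$$\mathbb E\Lambda_0=-\int_{\mathbb R}\frac{u}{e^{2u}-1}\,\psi_u'(0)\,\psi_u''(0)\,du.$$
Put $Q=u/\sinh u$, $A=u\coth u$ and $\mathcal D=u^{-1}\,d/du$. The integrand, including the minus sign, is
$$\tfrac12Q\,(1+\coth u-1/u)\,(\mathcal D^2Q-e^{-u}\mathcal D^2A).$$
The even part of $(1+\coth u-1/u)e^{-u}$ is $1/Q$. Hence $\mathbb E\Lambda_0=\frac12\int_{\mathbb R}\Gamma(u)\,du$, where $\Gamma=Q\mathcal D^2Q-\mathcal D^2A$. With $f=1/\sinh u$, this simplifies to
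$$\Gamma(u)=ff''+\frac{3ff'}{u}+\frac{\coth u}{u^3}.$$

The function $\Gamma$ is regular at zero. Near $u_j=i\pi j$, for $j\ge1$, write $z=u-u_j$. Then $ff''$ is even in $z$, $ff'=-z^{-3}+O(z)$ and $\coth u=z^{-1}+O(z)$. The residue at $u_j$ is therefore $(0-3+1)/u_j^3$.

Shift the line of integration to $\operatorname{Im}u=(J+\frac12)\pi$. The vertical sides do not contribute, because $\Gamma\to0$ as $|\operatorname{Re}u|\to\infty$. On the new line, the first term integrates to
$$-\int_{\mathbb R}\operatorname{sech}x\,\operatorname{sech}''x\,dx=\int_{\mathbb R}\operatorname{sech}^2x\tanh^2x\,dx=\frac23.$$
The integrals of the other two terms tend to zero as $J\to\infty$. Thus
$$\int_{\mathbb R}\Gamma(u)\,du=\frac23+2\pi i\sum_{j\ge1}\frac{-2}{(i\pi j)^3}=\frac23+\frac{4\zeta(3)}{\pi^2},$$
which proves (8). ∎

## Appendix D. Proof of Theorem 4

Day $k$ starts from $s=s^*_{(k-1)H}$. Put $W_j(\theta)=\sum_{t=kH+1}^{kH+j}\xi_t(\theta)$.

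At the end of the day, the value function of the restarted problem has its domain within $H\max\{a,b\}$ of $s$. Its slopes are among those of day $k$. All of them occur if $s$ is farther than this distance from $0$ and $S$.

Say that a slope $\theta$ of day $k$ *survives* $j$ periods if it occurs at a regular point $y$ with $y+W_i(\theta)\in(0,S)$ for all $i\le j$. By Theorem 1, $D_k>j$ if and only if some slope survives. Survival requires $|W_j(\theta)|\le S$.

**Part 1.** Choose $\theta_-<\theta_0<\theta_+$ so that, with probability as close to one as desired, the day has no slope in $[\theta_-,\theta_+]$. By (A3), $m(\theta_-)<0<m(\theta_+)$. Take $j=\lceil KS\rceil$ with $K$ large. By the weak law of large numbers, $W_j(\theta_-)<-S$ and $W_j(\theta_+)>S$ with probability tending to one. By monotonicity, no slope outside $[\theta_-,\theta_+]$ then survives. This proves part 1.

For part 2, we must allow for the dependence of $s$ on future prices.

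**Lemma 5.** *Under the assumptions of part 2, $s/S$ converges in law to a variable $\Xi\in(0,1)$. The limit is the same if one price of day $k$ is fixed at an arbitrary positive value depending on $S$.*

*Proof.* Apply Appendix B with $h=(k-1)H$. Fixing one price changes each $X_S^u$ by at most $(a+b)/S$. Thus (B.1) and Lemma 3 still hold, and there are still almost surely no ties.

The path $Y^u$ exits at $0$ for sufficiently negative $u$ and at $1$ for sufficiently positive $u$. By monotonicity, a finite $u^*$ separates these two cases.

For $u<u^*$, strict monotonicity shows that $Y^u$ becomes negative before reaching $1$. For large $S$, the free path from $z_h^u$ with threshold $\theta_h^u$ therefore exits at the bottom. So do the paths of all regular points below $z_h^u$. Theorem 1 gives $s\ge z_h^u$.

Similarly, $s\le z_h^u$ for $u>u^*$ and large $S$. By Lemma 3 and continuity, $s/S\to Z^{u^*}(0)\in(0,1)$. ∎

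**Part 2: uniform bounds.** For any interval $J$, the definition and continuity of $m$ give
$$a\,\mathbb P\big(m(C_1/\eta^{\rm C})\in J\big)+b\,\mathbb P\big(m(\eta^{\rm D}C_1)\in J\big)\le|J|.$$
The values $m(\theta)$ associated with the slopes of one period thus have a bounded intensity density. By a change of variables, this density is continuous at zero with value $\chi$.

Write $x=jm(\theta)/S$. The prices of day $k$ are independent of later prices. For $|x|\ge2$, Chebyshev's inequality gives
$$\mathbb P\big(|W_j(\theta)|\le S\mid\theta\big)\le\frac{4(a+b)^2j}{S^2x^2}. \tag{D.1}$$
Integrate over the slopes, using the bound one for $|x|<2$. For $1\le j\le\lceil S^2\rceil$, we obtain
$$\mathbb P(D_k>j)\le\mathbb P\big(|W_j(\theta)|\le S\text{ for some slope of day }k\big)=O(S/j). \tag{D.2}$$

If $D_k>\lceil S^2\rceil+i\ell$, the second event in (D.2) occurs for $j=\lceil S^2\rceil$, and the next $i$ blocks of length $\ell$ are open. These events are independent. By Lemma 2, the probability is $O(2^{-i}/S)$. Since $\ell=O(S^2)$,
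$$\sum_{j\ge S^2}\mathbb P(D_k>j)=O(S). \tag{D.3}$$

**Part 2: the tail.** Let $j/S\to\infty$ and $j/S^2\to0$, and let $N$ be the number of surviving slopes. Condition on one slope having a fixed value of $x$. By Kolmogorov's inequality, $W_{\lfloor rj\rfloor}(\theta)/S\to xr$ in probability, uniformly on $[0,1]$.

By Lemma 5, the conditional survival probability tends to $\mathbb P(0<\Xi+x<1)$ for all but countably many $x$. The bounded intensity and (D.1) justify dominated convergence, so
$$\frac jS\,\mathbb EN\to\chi H\int_{\mathbb R}\mathbb P(0<\Xi+x<1)\,dx=\chi H.$$

By (D.1), slopes with $|x|>2$ contribute $o(S/j)$ to $\mathbb EN$. Two slopes from different periods both have $|x|\le2$ with probability $O(S^2/j^2)$. Two distinct slopes from the same period cannot both do so for large $S$, since both would be close to $\theta_0$ while their ratio is $\eta<1$. As $N\le2H$,
$$\mathbb P(D_k>j)=\mathbb P(N\ge1)=\mathbb EN+o(S/j)\sim\chi HS/j.$$

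**Part 2: the mean.** The last estimate holds along every admissible sequence $j$, so it is uniform for $S\ln S\le j\le S^2/\ln S$. This range contributes $(1+o(1))\chi HS\ln S$ to $\mathbb ED_k=\sum_{j\ge0}\mathbb P(D_k>j)$. The terms with $j\le S$ contribute $O(S)$. By (D.2) and (D.3), the remaining terms contribute $O(S\ln\ln S)$. This proves (9). ∎
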